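\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{The Curse of Dimensionality in Additive Minkowski Sum Approximations of Storage Flexibility Is Stretched-Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many aggregation methods let each storage device report a vector, add the reports, and derive from the total an inner approximation of the Minkowski sum of the flexibility sets. We determine how long the reports must be if, for every fleet, the approximation is to contain a translate of the sum scaled by a fixed factor in $(0,1)$. The devices have $d$ time periods, time-dependent power and energy limits, no conversion losses, and self-discharge factors from a fixed finite set containing $1$. For deterministic schemes and arbitrary device multiplicities, the answer is $\exp(d^{1/2+o(1)})$. It is attained by combining summed feasible profiles with signed weights, and disaggregation remains linear and exactly feasible. Convex weights require $\exp(\Omega(d))$ profiles. If the power limits and a feasible reference profile are constant on $k$ intervals, then length $\exp(\sqrt{k}\,\mathrm{polylog}\,d)$ suffices, whatever the energy limits. If the model may be tailored to the fleet, then $\exp(d^{1/3+o(1)})$ variables suffice for arbitrary self-discharge, while some fleets require $\exp(\Omega(d^{1/4}))$ variables in every model with linear disaggregation. All bounds concern size rather than running time.
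\end{abstract}

\begin{IEEEkeywords}
energy storage, flexibility aggregation, Minkowski sum, inner approximation, disaggregation, polynomial method
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{leets} of batteries, electric vehicles, and thermal loads can serve the grid only if their joint flexibility has a manageable description. Over $d$ time periods, this flexibility is a Minkowski sum of polytopes in $\R^d$. An aggregator needs an inner approximation that is accurate for all objectives, that does not grow with the fleet, and whose points are easily distributed to the devices.

Established approximations use homothets \cite{zhao}, zonotopes \cite{mueller}, ellipsoids with linear decision rules \cite{zhen}, or affine images of base polytopes \cite{altaha}. Recent proposals include deformed polytopes \cite{xu} and composite batteries with priority control \cite{elsaadany}. Benchmarks show that accuracy can depend strongly on the objective \cite{bench}. \"Ozt\"urk et al.\ \cite{source} obtained much better results with \emph{extreme actions}. Each device charges or discharges as far as possible along common sign patterns, the resulting profiles are added, and their convex hull is taken. Limited availability and time-dependent energy limits, left open in \cite{source}, are treated algorithmically in \cite{follow}. Neither paper bounds the approximation error. At the other extreme, lossless fleets have exact additive descriptions with about $2^d$ parameters \cite{angeli,mukhi}. This leaves open how much of the curse of dimensionality is unavoidable when a small error is accepted.

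We make three contributions. First, we keep the architecture of \cite{source} but admit negative weights. For self-discharge factors from a fixed finite set, $\exp(d^{1/2+o(1)})$ profiles per device then give any fixed accuracy below one. Second, for models tailored to a fleet, we lower the exponent to $d^{1/3+o(1)}$ and allow arbitrary self-discharge. To our knowledge, no subexponential bound was known in either setting for general time-dependent limits. Third, we show that the exponent $1/2$ is optimal among all deterministic additive schemes. We also exhibit a fleet on which every model with linear disaggregation and polynomially many variables loses almost all savings for some price vector.

The main new tool is a dispatch algorithm in which each state of charge depends on only polylogarithmically many approximate comparisons. It runs the extreme actions of \cite{source} forward and backward in time. Related threshold trajectories are used for exact optimization in \cite{cruise}. Several other ingredients are borrowed. The square root has the same origin as in approximate inclusion--exclusion \cite{linial}, the approximate degree of OR \cite{nisan}, and quantum protocols for set disjointness \cite{bcw}. Our lower bounds adapt Razborov's method for that problem \cite{razborov}. Lemma~\ref{lem:cont} adapts an idea of \cite{bfs}, and the exponents $1/3$ and $1/4$ appear for disjointness under product distributions in \cite{bgk}. Weight windows and sensitivity bounds are standard in sparsification \cite{bk,ls}.

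Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:local} develops the dispatch algorithm. Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds, and Section~\ref{sec:con} concludes. Lemmas and propositions are proved in the Appendix.

\textbf{Notation}: We write $[d]=\{1,\dots,d\}$ and, for times $p\le r$, $(p,r]=\{p+1,\dots,r\}$. For a vector $x$ and an index set $T$, let $x(T)=\sum_{t\in T}x_t$. Sums of sets are Minkowski sums, and Conv is the convex hull. The width of a compact set in direction $c$ is the difference between the maximum and the minimum of $c^\top x$ on it.

\section{Preliminaries}\label{sec:pre}
We use the model of \cite{follow} with unit time step. A \emph{storage} $\B$ is the set of all $x\in\R^d$ with
\begin{equation*}
\underline x_t\le x_t\le\overline x_t,\quad S_t=\alpha S_{t-1}+x_t,\quad \underline S_t\le S_t\le\overline S_t
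\end{equation*}
for $t\in[d]$. The initial state $S_0$, the self-discharge factor $\alpha\in(0,1]$, and the finite limits are given. Each storage comes with a \emph{reference profile} $x^0\in\B$, for instance $x^0=0$ if idling is feasible.

\begin{definition}[Pieces]
A storage has \emph{$k$ pieces} if $[d]$ splits into at most $k$ intervals on each of which $\underline x_t$, $\overline x_t$, and $x^0_t$ are constant. The class of such storages with $\alpha\in\Lambda$ is denoted by $\K(d,k,\Lambda)$.
\end{definition}

The intervals may differ between devices, and the energy limits need not be constant on them. Every storage has $d$ pieces.

A fleet has the flexibility $\M=\sum_{i=1}^n\mu_i\B_i$ and the reference profile $x^0=\sum_i\mu_ix_i^0$. The real multiplicities $\mu_i\ge0$ represent sizes or population shares. They equal $1$ unless stated otherwise. A set $\A\subseteq\M$ has \emph{accuracy} $\gamma$ if it contains a translate of $\gamma\M$.

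\begin{definition}[Additive scheme]
An \emph{additive scheme of length $m$} for a class of storages assigns a report $\varphi(\B)\in\R^m$ to each storage and a set $\A(z)\subseteq\R^d$ to each $z\in\R^m$, such that
\[
\textstyle\A\big(\sum_i\mu_i\varphi(\B_i)\big)\subseteq\sum_i\mu_i\B_i
\]
for all fleets from the class and all $\mu_i\ge0$. It has accuracy $\gamma$ if all these approximations do.
\end{definition}

\begin{definition}[Linear model]
A \emph{linear model with $m$ variables} for $\B_1,\dots,\B_n$ consists of a nonempty compact convex set $\Q\subset\R^m$ and matrices $V_i\in\R^{d\times m}$ with $V_i\Q\subseteq\B_i$. Its approximation is $\A=(\sum_iV_i)\Q$.
\end{definition}

An additive scheme may decode and disaggregate in any way, but each report depends on one device only. A linear model may be designed with full knowledge of the fleet, but it disaggregates through $x_i=V_i\lambda$ with a common $\lambda\in\Q$. The method of \cite{source} is of both kinds once its sign patterns are fixed, and its $\Q$ is a simplex. Homothets, zonotopes with common generators, and linear decision rules also give linear models, with one constant coordinate for offsets.

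\section{Main Results}\label{sec:main}
We first record why convex hulls of few points cannot be accurate, even for a storage with one piece.

\begin{proposition}\label{prop:cube}
If the convex hull of $g$ points of $\M=[-1,1]^d$ has accuracy $\gamma$, then $g\ge\exp(\gamma^2d/2)$.
\end{proposition}

Throughout, let $d\ge2$, $0<\delta\le\eps\le1/4$, and
\[
L=\eps^{-1}\ln(d/\delta).
\]
The letter $C$ denotes an absolute constant, and $x^{\rm c}$ is the centroid of $\M$ in its affine hull. We aim at the guarantee
\begin{equation}\label{eq:incl}
(1-\eps-\delta)\M+\eps x^0+\delta x^{\rm c}\subseteq\A\subseteq\M .
\end{equation}
For every convex objective $J$ with minimum $J^*$ on $\M$, it gives
\[
\min_\A J-J^*\le\eps\big(J(x^0)-J^*\big)+\delta\big(J(x^{\rm c})-J^*\big).
\]
Apart from the last term, which is cheap to reduce, the unused potential ratio of \cite{source} is thus at most $\eps$ for cost, peak power, and all other convex objectives at once.

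\begin{theorem}[Signed weights]\label{thm:univ}
Let $k\in[d]$, and let $\Lambda\subset(0,1]$ be finite. There are a number
\[
g\le|\Lambda|\exp\big(\sqrt k\,L^C\big),
\]
a polytope $\Q\subset\{\lambda\in\R^g:\sum_j\lambda_j=1\}$, and for each $\B\in\K(d,k,\Lambda)$ a matrix $V(\B)\in\R^{d\times g}$ with columns in $\B$ and $V(\B)\Q\subseteq\B$, such that $\A=(\sum_i\mu_iV(\B_i))\Q$ satisfies \eqref{eq:incl} for every fleet from this class and all $\mu_i\ge0$.
\end{theorem}

This is an additive scheme of length $dg$, and it provides a linear model for every fleet from the class.

\begin{theorem}[Tailored models]\label{thm:tail}
Every fleet of storages with $k$ pieces and arbitrary factors $\alpha_i\in(0,1]$ has a linear model that satisfies \eqref{eq:incl} and has at most $\exp(\min\{\sqrt k,d^{1/3}\}L^C)$ variables.
\end{theorem}

The lower bounds need only simple devices. A \emph{$\kappa$-slot device} has $\alpha=1$, holds one unit of energy, cannot charge, and can discharge at unit power in $\kappa$ given periods. With $x^0=0$, it has $2\kappa+1$ pieces.

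\begin{theorem}[Lower bounds]\label{thm:low}
Let $\kappa\ge3$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item If $d\ge3\kappa$, every additive scheme of length $m$ and accuracy $\gamma$ for the $\kappa$-slot devices satisfies
\[
\gamma\le7\lceil\log_2(\kappa\sqrt m)\rceil^2/\kappa .
\]
\item If $d\ge\kappa^2$, there is a fleet of $\kappa^\kappa$ such devices for which every linear model with $m$ variables has accuracy at most
\[
7\lceil\log_2(\kappa\sqrt{dm})\rceil^2/\kappa .
\]
For some price vector in $\{0,1\}^d$, the model earns at most this fraction of the optimal revenue.
\item If $\nu\ge1$ is an integer, $\kappa\ge6\nu^2/\gamma$ is prime, and $d=\kappa^2$, there is a fleet of $n=\kappa^{\nu+1}$ such devices for which every linear model of accuracy $\gamma$ has at least $c_{\nu,\gamma}\,n/d$ variables. The constant $c_{\nu,\gamma}>0$ depends only on $\nu$ and $\gamma$.
\end{enumerate}
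\end{theorem}

Part 3 shows that the obstruction is already present in fleets of polynomial size. Taking $\kappa=\lfloor k/3\rfloor$ in parts 1 and 2, and $\eps=\delta=(1-\gamma)/4$ in the upper bounds, gives the following law.

\begin{corollary}
Fix $\gamma\in(0,1)$ and a finite set $\Lambda\ni1$. Let $d\to\infty$ with $d^{\Omega(1)}\le k\le d$. The shortest additive scheme of accuracy $\gamma$ for $\K(d,k,\Lambda)$ has length $\exp(k^{1/2+o(1)})$. If $k\le\sqrt d$, the smallest linear model of accuracy $\gamma$ for a worst-case fleet from this class also has $\exp(k^{1/2+o(1)})$ variables.
\end{corollary}

The two extensions raised in \cite{source} therefore behave differently. With constant power limits and a constant feasible reference, time-dependent energy limits cost at most a quasi-polynomial length. Fragmented availability costs a stretched exponential.

Theorem~\ref{thm:low} does not exclude short descriptions that are neither additive nor linear, such as reweighted subfleets obtained by sparsification, cf.~\cite{ry}.

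\section{Local Dispatch of an Energy Storage}\label{sec:local}
We first remove the self-discharge. Put $D=d+1$ and
\[
\xi_t=\alpha^{-t}(x_t-x_t^0)\quad(t\in[d]),\qquad\xi_D=-\xi([d]),
\]
and let $s_t=\xi([t])$. This maps $\B$ bijectively onto a \emph{normalized storage}
\begin{equation*}
\begin{split}
\N=\{\xi\in\R^D:\ &-a\le\xi\le b,\ s_D=0,\\
&-l_t\le s_t\le u_t\ \ (t\in[d])\},
\end{split}
\end{equation*}
where $a_D=u_d$ and $b_D=l_d$. The \emph{capacities} $a_t,b_t,l_t,u_t$ are nonnegative because $x^0\in\B$. On each piece, $a_t$ and $b_t$ are nondecreasing. Define
\[
f(T)=\max_{\xi\in\N}\xi(T),\qquad T\subseteq[D].
\]

For an ordering $\pi$ of $[D]$, let $T_j$ be the set of its first $j$ elements, $0\le j\le D$. For a price vector $c$, let $\pi_\alpha(c)$ sort the entries of $(\alpha c_1,\dots,\alpha^dc_d,0)$ increasingly, with ties broken by index. If $\Delta_j\ge0$ is the gap between the $j$-th and the $(j+1)$-th sorted entry, summation by parts gives
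\begin{equation}\label{eq:abel}
c^\top(x^0-x)=\sum_{j=1}^{d}\Delta_j\,\xi(T_j).
\end{equation}
So it suffices to make $\xi(T_j)$ close to $f(T_j)$ for all $j$. The first lemma limits the range of the capacities.

\begin{lemma}\label{lem:scale}
Let $\N$ come from a storage with $k$ pieces, and put $h=\lceil3/\eps\rceil$ and $\beta=2D/\eps$. There are at most $4Dh$ normalized storages $\N^i$, indexed by integers $i$ and with set functions $f^i$, such that:
\begin{enumerate}
\item $\frac1{h+1}\sum_i\N^i\subseteq\N$;
\item $\frac1{h+1}\sum_if^i(T)\ge(1-3\eps)f(T)$ for all $T$;
\item the power limits of $\N^i$ lie in $\{0\}\cup[\beta^i,\beta^{i+h-1}]$ and are constant on each of $k'=O(k\eps^{-2}\ln\beta)$ intervals that partition $[D]$.
\end{enumerate}
\end{lemma}

Next, fix times $p<q<r$, states $s_p,s_r$, and a set $T$. Let $\zeta_t=b_t$ for $t\in T$ and $\zeta_t=-a_t$ otherwise. Let ${\rm clip}_t$ be the projection onto $[-l_t,u_t]$. Starting from $s_p$ at time $p$, the forward extreme action applies
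\[
z\mapsto{\rm clip}_t(z+\zeta_t),\qquad t=p+1,\dots,q,
\]
and ends in a state $\sigma$. Starting from $s_r$ at time $r$, the backward extreme action applies
\[
z\mapsto{\rm clip}_{t-1}(z-\zeta_t),\qquad t=r,\dots,q+1,
\]
and ends in a state $\tau$.

\begin{lemma}\label{lem:mid}
Let $\Phi(z)$ be the maximum of $\xi(T\cap(p,r])$ over the feasible trajectories from $s_p$ to $s_r$ with $s_q=z$. Wherever such a trajectory exists,
\[
\Phi(z)={\rm const}-{\rm dist}\big(z,{\rm Conv}\{\sigma,\tau\}\big).
\]
\end{lemma}

We do not compute $\sigma$ and $\tau$ exactly. Put $H=\lceil\log_2D\rceil$ and $\eta=\eps/(2H)$.

\begin{definition}[Test]
A \emph{test} specifies an index $j$, an interval $I$, a threshold $\vartheta>0$, and one of the quantities $X=b(I\cap T_j)$ and $X=a(I\setminus T_j)$. The answer ``yes'' is \emph{correct} if $X>\vartheta$. The answer ``no'' is \emph{correct} if $X<(1+\eta)\vartheta$.
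\end{definition}

For the rest of this section, let all nonzero power limits lie in $[w_0,\Gamma w_0]$. Given $\theta>0$, put $\theta'=(1+\eta)^2\theta$. For $T=T_j$, denote the pair $(\sigma,\tau)$ by $(\sigma_j^-,\tau_j^+)$ when the power limits are $(\theta'a,\theta b)$, and by $(\sigma_j^+,\tau_j^-)$ when they are $(\theta a,\theta'b)$. The energy limits are never scaled.

\begin{lemma}\label{lem:est}
For each $j$, one can compute real numbers $\hat\sigma_j,\hat\tau_j$ from $O(\eta^{-1}\ln(D\Gamma)\ln D)$ adaptive tests and no other access to $\pi$, such that correct answers imply
\[
\sigma_j^-\le\hat\sigma_j\le\sigma_j^+,\qquad\tau_j^-\le\hat\tau_j\le\tau_j^+ .
\]
The thresholds come from a fixed set of size $O(\eta^{-1}\ln(D\Gamma))$.
\end{lemma}

Algorithm~\ref{alg} fixes the middle state and recurses. It starts with reduced power limits and releases a little reserve at each level, which pays for the estimation error. The first call is ${\rm Split}(0,D,(1+\eta)^{-2H})$ with $s_0=s_D=0$. We use the conventions $\hat\sigma_{-1}=\hat\tau_{D+1}=-\infty$ and $\hat\tau_{-1}=\hat\sigma_{D+1}=+\infty$, so the bisection succeeds even if the estimates are not monotone.

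\begin{algorithm}[ht]
\caption{(Split)}\label{alg}
\textbf{Input} $p,r,\theta$, with $s_p,s_r$ already fixed
\begin{algorithmic}[1]
\State \textbf{if} $r-p=1$ \textbf{then return}
\State $q\gets\lfloor(p+r)/2\rfloor$
\State $Z\gets$ the interval of states at time $q$ on trajectories from $s_p$ to $s_r$ that are feasible for the limits $(\theta a,\theta b)$
\State find $j\in\{-1,\dots,D\}$ with $\hat\sigma_j\le\hat\tau_j$ and $\hat\sigma_{j+1}>\hat\tau_{j+1}$ by bisection
\State $\hat z\gets\max\{\min\{\hat\sigma_j,\hat\sigma_{j+1}\},\min\{\hat\tau_j,\hat\tau_{j+1}\}\}$
\State $s_q\gets$ the projection of $\hat z$ onto $Z$
\State ${\rm Split}(p,q,\theta')$; ${\rm Split}(q,r,\theta')$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
The profile $\xi_t=s_t-s_{t-1}$ computed by Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item For arbitrary answers to the tests, $\xi\in\N$.
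\item If all answers are correct, then $\xi(T_j)\ge(1-\eps)f(T_j)$ for all $j$.
\item Each $s_t$ is determined by at most $O(\eta^{-1}\ln(D\Gamma)\ln^3D)$ adaptive tests, namely those of the call that fixes $s_t$ and of its ancestors.
\end{enumerate}
\end{proposition}

\section{Aggregation and Disaggregation with Signed Weights}\label{sec:up}
We answer the tests by coin flips and average the output. The average is feasible, and it has low degree if the biases of the coins do.

\begin{lemma}\label{lem:poly}
For $R\ge2$, $\eta\in(0,1]$, and $\delta_0\in(0,1/2)$, there is a polynomial $P_R$ of degree $O(\sqrt R\,\eta^{-1}\ln(1/\delta_0))$ that maps $[0,R]$ into $[0,1]$, is at most $\delta_0$ on $[0,1]$, and is at least $1-\delta_0$ on $[1+\eta,R]$.
\end{lemma}

Given a storage $\B$, apply Section~\ref{sec:local} with $\eps/4$ in place of $\eps$. Run Algorithm~\ref{alg} on each $\N^i$ of Lemma~\ref{lem:scale}, add the outputs, divide by $h+1$, and transform back to a profile $x\in\B$. Here $\eta^{-1}$, $\ln\Gamma$, and $k'/k$ are at most $L^{O(1)}$. Each state of each run thus depends on at most $\ell=L^{O(1)}$ tests, and the total number of tests is at most $n_0=(d/\delta)^{O(1)}$. Put
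\[
\delta'=\frac{\delta}{3(d+1)},\qquad\delta_0=\frac{\delta'}{n_0}.
\]

Let $\G$ be a linear space of functions of $\pi$ that contains the constants. Suppose that every possible test is assigned a \emph{coin}, that is, a function in $\G$ with values in $[0,1]$. Answer each test independently with ``yes'' with this probability, and let $y(\pi)$ be the expectation of $x$. Let $\G^\ell$ be the span of all products of $\ell$ functions from $\G$, so that $\dim\G^\ell\le(\dim\G)^\ell$.

\begin{lemma}\label{lem:avg}
We have $y(\pi)\in\B$ for all $\pi$, and every coordinate of $y$ belongs to $\G^\ell$. If at $\pi=\pi_\alpha(c)$ each coin answers incorrectly with probability at most $\delta_0$, then
\begin{equation}\label{eq:dev}
c^\top y(\pi)-z^*\le\eps\,(c^\top x^0-z^*)+\delta'\omega(c),
\end{equation}
where $z^*=\min_\B c^\top x$ and $\omega(c)$ is the width of $\B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
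\emph{Coins.} Let $\mathcal E$ be the span of the indicator functions of the events $|T_j\cap I|=i$, for all $i$, $j$, and intervals $I$. It contains the constants, has dimension at most $(D+1)^4$, and does not depend on the device.

By Lemma~\ref{lem:scale}, the quantity $X$ of a test is a sum of at most $k'$ nonnegative terms $X_e$, each a function of one count $|T_j\cap I_e|$. Hence
\[
X'=\sum_e\min\{X_e/\vartheta,2\}
\]
lies in $\mathcal E$ and takes values in $[0,2k']$. If $X\le\vartheta$, then $X'\le1$. If $X\ge(1+\eta)\vartheta$, then $X'\ge1+\eta$. The coin $P_{2k'}(X')$ therefore errs with probability at most $\delta_0$ for every $\pi$. It lies in $\G=\mathcal E^{\deg P_{2k'}}$, and $\ln\dim\G^\ell\le\sqrt k\,L^{O(1)}$.

\emph{Interpolation.} Let $\mathcal F$ be the span of the functions $c\mapsto F(\pi_\alpha(c))$ with $F\in\G^\ell$ and $\alpha\in\Lambda$. Its dimension $g$ obeys the claimed bound. Point evaluations span the dual of $\mathcal F$. So there are prices $c^1,\dots,c^g$ and functions $\lambda_1,\dots,\lambda_g\in\mathcal F$ with
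\[
F(c)=\sum_j\lambda_j(c)F(c^j)\qquad\text{for all }F\in\mathcal F,\ c\in\R^d.
\]
Taking $F=1$ shows that $\sum_j\lambda_j=1$. The vector $\lambda(c)$ takes finitely many values, and we let $\Q$ be their convex hull. Let $V(\B)$ have the columns $y(\pi_\alpha(c^j))$. Then $V(\B)\lambda(c)=y(\pi_\alpha(c))\in\B$. Thus $V(\B)\Q\subseteq\B$ and $\A\subseteq\M$.

\emph{Accuracy.} Sum \eqref{eq:dev} over the fleet with weights $\mu_i$. With $z^*$, $x^0$, and $\omega$ now referring to $\M$, we obtain in particular
\begin{equation}\label{eq:fleet}
\min_\A c^\top x-z^*\le\eps(c^\top x^0-z^*)+3\delta'\omega(c).
\end{equation}
The Minkowski--Radon inequality \cite{bf} states that $\omega(c)\le(d+1)(c^\top x^{\rm c}-z^*)$. Therefore
\[
\min_\A c^\top x\le(1-\eps-\delta)z^*+\eps c^\top x^0+\delta c^\top x^{\rm c}
\]
for all $c$. As $\A$ is compact and convex, \eqref{eq:incl} follows by separation.
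\end{proof}

Disaggregation works as in \cite{source}: the aggregator announces $\lambda\in\Q$, and each device applies it to its own profiles.

For a known fleet, the coins need only be reliable for most devices. The next lemma exploits this.

\begin{lemma}\label{lem:cont}
Let $w$ be a random vector in $[0,2]^D$ with finite support, $R\ge32$, and $\delta_1\in(0,1)$. There is a map $T\mapsto\widehat T\supseteq T$ on the subsets of $[D]$, with at most $(10D/\delta_1)^{4D/R}$ values, such that
\[
\Pr\big[w(T)\le1\text{ and }w(\widehat T)>R\big]\le\delta_1\qquad\text{for all }T.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\emph{A measure on the fleet.} The widths $\omega_i$ of the devices are seminorms with sum $\omega$. We may assume $\omega\ne0$. Take an Auerbach basis $e^1,\dots,e^{d'}$ of $\R^d/\ker\omega$. That is, $\omega(e^j)=1$, and the coefficients of every $c$ are at most $\omega(c)$ in absolute value. The numbers $\rho_i=\sum_j\omega_i(e^j)/d'$ form a probability distribution, and $\omega_i(c)\le d\rho_i\,\omega(c)$. Hence a group of devices of mass at most $\delta'/d$ has total width at most $\delta'\omega(c)$.

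\emph{Self-discharge.} Cutting at quantiles, partition $(0,1]$ into $n_1=O(d^3/\delta')$ classes. Each class is a single point or an interval whose devices have mass at most $\delta'/d^3$. Choose a representative $\bar\alpha$ in each class. A device is normalized with its own factor, but responds to $c$ with $y(\pi_{\bar\alpha}(c))$.

For fixed $c$, each function $\alpha^sc_s-\alpha^tc_t$ either vanishes identically or has at most one zero in $(0,1]$. So $\pi_\alpha(c)$ is constant on all classes except at most $d^2$ of the intervals. The devices that receive a wrong ordering have mass at most $\delta'/d$.

\emph{Coins.} If $\sqrt k\le d^{1/3}$, use the coins of Theorem~\ref{thm:univ}. Otherwise, put $R=32D^{2/3}$. Associate with a test on $b$ the set $T=T_j$ and the vector with entries $w_t=\min\{b_t/\vartheta,2\}$ on $I$ and $0$ elsewhere. For a test on $a$, use $a_t$ and $T=[D]\setminus T_j$. Again, $X\le\vartheta$ implies $w(T)\le1$, and $X\ge(1+\eta)\vartheta$ implies $w(T)\ge1+\eta$.

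By Lemmas~\ref{lem:scale} and~\ref{lem:est}, all possible tests of one device involve at most $n_2=(d/\delta)^{O(1)}$ vectors $w$. Pad each list with zero vectors to this length. Draw a device from $\rho$ and a vector uniformly from its list, and apply Lemma~\ref{lem:cont} with
\[
\delta_1=\frac{\delta'}{2d(D+1)n_1n_2}.
\]
Define the coin to be $1$ if $w(\widehat T)>R$, and $P_R(w(T))$ otherwise. Its values lie in $[0,1]$ because $T\subseteq\widehat T$. It errs with probability at most $\delta_0$ unless $w(T)\le1$ and $w(\widehat T)>R$. For fixed $c$, at most $2(D+1)n_1$ sets $T$ occur. By the union bound, the devices with an exceptional coin have mass at most $\delta'/d$.

Let $\G$ be spanned by the indicators of the events ``$\widehat T=Y$ and $U\subseteq T$''. Here $T$ is some $T_j$ or its complement, $Y$ is a value of the map, and $|U|\le\deg P_R$. This space contains the constants and all coins, and
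\[
\ln\dim\G^\ell\le(D/R+\sqrt R)L^{O(1)}\le d^{1/3}L^{O(1)}.
\]

\emph{Conclusion.} Interpolate as before, with the $n_1$ representatives in place of $\Lambda$. For each $c$, \eqref{eq:dev} holds outside two groups of mass at most $\delta'/d$ each. A device in these groups still responds feasibly, so its excess cost is at most $\omega_i(c)$. Summation gives \eqref{eq:fleet} and hence \eqref{eq:incl}.
\end{proof}

\section{Limits of Additive Schemes and Linear Models}\label{sec:low}
Divide the first $\kappa N$ periods into $\kappa$ blocks of length $N\ge3$, and let $\Omega=[N]^\kappa$. An element $\bu\in\Omega$ selects one period per block. Let $\B_\bu$ be the $\kappa$-slot device with these periods, and let the price $c^\bv$ be the indicator vector of the periods of $\bv\in\Omega$. Put $\chi(\bu,\bv)=1$ if $\bu$ and $\bv$ agree in some block, and $\chi(\bu,\bv)=0$ otherwise. On $\B_\bu$, the revenue $-(c^\bv)^\top x$ ranges over $[0,\chi(\bu,\bv)]$.

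Let $K_p$ be the transition matrix on $\Omega$ that treats the coordinates independently. It keeps a coordinate with probability $p$ and otherwise moves it to a uniformly chosen different value. For $p=1/\kappa$, at least one coordinate is kept with probability
\begin{equation}\label{eq:match}
1-(1-1/\kappa)^\kappa>4/7 .
\end{equation}
On one coordinate, the transition has eigenvalue $1$ on the constants and $\varrho=(Np-1)/(N-1)$ on their orthogonal complement. Thus $K_p=\sum_{j=0}^\kappa\varrho^jE_j$, with mutually orthogonal projectors $E_j$ that do not depend on $p$. For $U\subseteq\Omega$, let $K_{p,U}^{>\nu}$ consist of the rows of $\sum_{j>\nu}\varrho^jE_j$ indexed by $U$.

\begin{lemma}\label{lem:rank}
Let $W\in\R^{U\times\Omega}$ have rank at most $r$ and satisfy $0\le W\le\chi$. Let $p_0\in[1/\kappa,1]$, and suppose that
\[
\sqrt{r|\Omega|/|U|}\;\|K_{p,U}^{>\nu}\|_2\le\epsilon_0\le1/4\qquad\text{for all }p\in[0,p_0].
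\]
If $\bu$ is uniform on $U$ and $\bv$ is drawn from $K_{1/\kappa}(\bu,\cdot)$, then
\[
\mathbb E\,W(\bu,\bv)\le2\epsilon_0+\frac{3\nu^2}{2\kappa p_0}.
\]
\end{lemma}

For $U=\Omega$ and $p_0=1/2$, we have $|\varrho|\le1/2$, so the norm is at most $2^{-\nu-1}$. The choice $\nu=\lceil\log_2(\kappa\sqrt r)\rceil$ allows $\epsilon_0=1/(2\kappa)$ and yields
\begin{equation}\label{eq:full}
\mathbb E\,W(\bu,\bv)\le4\lceil\log_2(\kappa\sqrt r)\rceil^2/\kappa .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Part 1.} Let $N=3$ and fix $\bv$. If two multiplicity vectors $\mu,\mu'\ge0$ give the same summed report, they give the same set $\A$. Comparing its width in direction $c^\bv$ with the widths of the two fleets shows that
\[
\gamma\sum_\bu\mu_\bu\chi(\bu,\bv)\le\sum_\bu\mu'_\bu\chi(\bu,\bv).
\]
By Farkas' lemma, there is then a vector $\lambda^\bv\in\R^m$ with
\[
\gamma\chi(\bu,\bv)\le\varphi(\B_\bu)^\top\lambda^\bv\le\chi(\bu,\bv)\qquad\text{for all }\bu.
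\]
The middle terms form a matrix $W$ of rank at most $m$. By \eqref{eq:match}, $\mathbb E\,W\ge4\gamma/7$, and \eqref{eq:full} gives the claim.

\emph{Part 2.} Let $N=\kappa$, and take the fleet of all $\B_\bu$. Given a linear model, let $\lambda^\bv\in\Q$ maximize the total revenue for $c^\bv$, and put
\[
W(\bu,\bv)=-(c^\bv)^\top V_\bu\lambda^\bv .
\]
Then $0\le W\le\chi$. Each entry is the inner product of $V_\bu$ with $-c^\bv(\lambda^\bv)^\top$, so the rank is at most $dm$. Since $N=\kappa$, the points $\bu$ and $\bv$ in Lemma~\ref{lem:rank} are independent. Thus $\mathbb E\,W$ is the revenue per device of the model, averaged over $\bv$. The corresponding optimal revenue exceeds $4/7$ by \eqref{eq:match}. Now \eqref{eq:full} gives a price with the claimed revenue ratio.

Revenues are nonnegative on $\M$ and vanish at $0$. Accuracy $\gamma$ therefore implies a revenue ratio of at least $\gamma$ for every $c^\bv$, which proves the bound on the accuracy.

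\emph{Part 3.} Let $N=\kappa$, and identify $[\kappa]$ with the field $\mathbb F_\kappa$. Let $U$ be the Reed--Solomon code formed by the value tables of the polynomials of degree at most $\nu$. Take the $n=\kappa^{\nu+1}$ devices $\B_\bu$ with $\bu\in U$, and define $W$ as in part 2. Then $\mathbb E\,W\ge4\gamma/7$. Put $R=6\nu^2/\gamma$ and $p_0=R/\kappa$, so that $|\varrho|\le R/\kappa$ on $[0,p_0]$.

The character of $\Omega$ with frequency $\mathbf z\in\mathbb F_\kappa^\kappa$ lies in the range of $E_{|\mathbf z|}$, where $|\mathbf z|$ counts the nonzero entries. The matrix $K_{p,U}^{>\nu}(K_{p,U}^{>\nu})^\top$ is therefore diagonalized by the characters of $U$. Its eigenvalues are $n/|\Omega|$ times the sums of $\varrho^{2|\mathbf z|}$ over those $\mathbf z$ in a coset of $U^\perp$ that have $|\mathbf z|>\nu$.

A coset is given by $\nu+1$ Vandermonde equations. They have $\kappa^j/n$ solutions supported within any given set of size $j>\nu$. Consequently,
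\[
\frac{|\Omega|}{n}\|K_{p,U}^{>\nu}\|_2^2\le\sum_{j>\nu}\binom\kappa j\frac{\kappa^j}{n}\Big(\frac R\kappa\Big)^{2j}\le\frac{e^{R^2}}n .
\]
Put $\epsilon_0=(dm\,e^{R^2}/n)^{1/2}$. Either $\epsilon_0>1/4$, or Lemma~\ref{lem:rank} gives $4\gamma/7\le2\epsilon_0+\gamma/4$. In both cases $\epsilon_0\ge\gamma/7$, so $m\ge\gamma^2e^{-R^2}n/(49d)$.
\end{proof}

\section{Conclusions}\label{sec:con}
For storages with time-dependent limits, no conversion losses, and self-discharge factors from a fixed finite set containing $1$, deterministic additive aggregation with fixed accuracy needs reports of length $\exp(d^{1/2+o(1)})$, and this length suffices. Adding feasible profiles and announcing common weights is thus optimal up to logarithmic factors in the exponent, provided that the weights may be negative.

The results are asymptotic. The logarithmic factors are large, and we claim no advantage at $d=96$. We bound neither the number of facets of $\Q$ nor the time needed to construct it. For tailored linear models of general fleets, our bounds leave the exponent between $d^{1/4}$ and $d^{1/3+o(1)}$. A quantum disjointness protocol with exponent $1/4$ and weaker error dependence is stated in \cite{bgk}; we have not used it. Whether polynomial length suffices for a bounded number of pieces is also left open.

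\section*{Appendix}

\subsection{Proof of Proposition~\ref{prop:cube}}
\begin{proof}
Let $v^1,\dots,v^g$ be the points, and let $c$ be uniform on $\{-1,1\}^d$. Accuracy $\gamma$ gives $\mathbb E\max_jc^\top v^j\ge\gamma d$, since the translation contributes zero on average. Each $c^\top v^j$ is sub-Gaussian with variance proxy $d$, so the same expectation is at most $\sqrt{2d\ln g}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}
\begin{proof}
Fix $T$ and consider the following network on $[D]$. A source feeds each $t\in T$ with capacity $b_t$, and each $t\notin T$ feeds a sink with capacity $a_t$. The arcs $t\to t+1$ and $t+1\to t$ have capacities $u_t$ and $l_t$. Every flow defines a point $\xi\in\N$ for which $\xi(T)$ is the flow value. Conversely, let $z\in\{0,1\}^D$ indicate the source side of a cut. Every $\xi\in\N$ satisfies
\[
\xi(T)=\sum_t(\mathbf 1_{t\in T}-z_t)\xi_t+\sum_{t<D}(z_t-z_{t+1})s_t,
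\]
which is at most the value of the cut. By the max-flow min-cut theorem, $f(T)$ is the minimum cut value. Each cut consists of at most $2D$ capacities.

For $i\in\mathbb Z$, let $\psi_i(w)=0$ if $w<\beta^i$. Otherwise, let $\psi_i(w)$ be the largest number $\beta^i(1+\eps)^j$, with an integer $j\ge0$, that does not exceed $\min\{w,\beta^{i+h-1}\}$. Define $\N^i$ by applying $\psi_i$ to all capacities. Keep only those $i$ for which the window $[\beta^i,\beta^{i+h-1}]$ contains a capacity of $\N$. There are at most $4Dh$ of them. Each $\psi_i$ is monotone with $O(h\eps^{-1}\ln\beta)$ values, and $a,b$ are monotone on each piece. This proves property 3.

Let $\beta^e\le w<\beta^{e+1}$ with $e\in\mathbb Z$. Indices $i>e$ contribute nothing to $\sum_i\psi_i(w)$. The $h-1$ indices from $e-h+2$ to $e$ contribute at most $w$ each. The rest contribute at most $\beta^e(1+\beta^{-1}+\cdots)\le2w$. So $\sum_i\psi_i(w)\le(h+1)w$, which proves property 1.

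Let $F=f(T)>0$ and $\beta^e\le F<\beta^{e+1}$. Each of the $h-2$ indices $i=e-h+2,\dots,e-1$ satisfies $\beta^{i+1}\le F\le\beta^{i+h-1}$. It is kept, because the largest capacity of a minimum cut lies in $[F/(2D),F]$. A cut with a capacity above $\beta^{i+h-1}$ has value at least $F/(1+\eps)$ in $\N^i$. Any other cut has value at least
\[
\frac{F-2D\beta^i}{1+\eps}\ge\frac{1-\eps}{1+\eps}F .
\]
Thus $f^i(T)\ge(1-2\eps)F$. Property 2 follows, since $(h-2)/(h+1)\ge1-\eps$ and all $f^i$ are nonnegative.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mid}}
\begin{proof}
Assume that a feasible trajectory exists. Let $Z_t$ be the interval of states reachable from $s_p$ at time $t\le q$. Let $G_t(z)$ be the largest value of $\xi(T\cap(p,t])$ with which $z\in Z_t$ can be reached, and let $\sigma_t$ be the state of the forward extreme action. We show by induction that
\[
\sigma_t\in Z_t,\qquad G_t(z)={\rm const}+\min\{z,\sigma_t\}\quad\text{on }Z_t .
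\]
This is clear for $t=p$. The predecessors of $z\in Z_t$ are the points $z'\in Z_{t-1}\cap[z-b_t,z+a_t]$.

\emph{Case 1:} $t\in T$. We maximize $z-\max\{z'-\sigma_{t-1},0\}$, so the smallest predecessor is optimal. As $\sigma_{t-1}\ge\min Z_{t-1}$, the value is $\min\{z,\sigma_{t-1}+b_t\}$.

\emph{Case 2:} $t\notin T$. We maximize $\min\{z',\sigma_{t-1}\}$, so the largest predecessor is optimal. As $\sigma_{t-1}\le\max Z_{t-1}$, the value is $a_t+\min\{z,\sigma_{t-1}-a_t\}$.

In both cases, replacing $\sigma_{t-1}+\zeta_t$ by its projection $\sigma_t$ changes the function on $[-l_t,u_t]$ only by a constant. Moreover, $\sigma_{t-1}+\zeta_t$ lies in the interval $Z_{t-1}+[-a_t,b_t]$, which meets $[-l_t,u_t]$. Its projection therefore lies in the intersection, which is $Z_t$. This completes the induction.

On the second half,
\[
\xi(T\cap(q,r])=s_r-z+(-\xi)\big((q,r]\setminus T\big).
\]
The same argument in reversed time shows that the maximum of the last term is ${\rm const}+\min\{z,\tau\}$. Hence $\Phi(z)={\rm const}+\min\{z,\sigma\}+\min\{z,\tau\}-z$. This function has slope $1$ below both points, $0$ between them, and $-1$ above both.
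\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}
\begin{proof}
For $p\le t\le q$, let $B_t=b((t,q]\cap T_j)$ and $A_t=a((t,q]\setminus T_j)$. Both sequences are nonincreasing, with values in $\{0\}\cup[w_0,D\Gamma w_0]$. Use the thresholds $\vartheta_i=w_0(1+\eta)^{i-1}$ for $i=0,\dots,i^*$, where $i^*$ is the first index with $\vartheta_{i^*}\ge D\Gamma w_0$.

For each $i$, test $B_t$ against $\vartheta_i$, with the conventions ``yes'' at $t=p-1$ and ``no'' at $t=q$. Bisection finds $t_i$ with ``yes'' at $t_i$ and ``no'' at $t_i+1$. Correct answers imply $B_t>\vartheta_i$ for $p\le t\le t_i$, and $B_t<(1+\eta)\vartheta_i$ for $t>t_i$.

If $t>t_i$ for all $i$, put $B'_t=0$. With correct answers, $B_t<w_0$ and so $B_t=0$. Otherwise, take the largest $i$ with $t\le t_i$ and put $B'_t=(1+\eta)^2\vartheta_i$. With correct answers, $i<i^*$ and $\vartheta_i<B_t<(1+\eta)\vartheta_{i+1}=B'_t$. In both cases $B_t\le B'_t\le(1+\eta)^2B_t$. Construct $A'_t$ in the same way. Then
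\begin{equation}\label{eq:sand}
\theta B_t-\theta'A_t\le\theta(B'_t-A'_t)\le\theta'B_t-\theta A_t .
\end{equation}

For any power limits, put $Y_t=\zeta((t,q])$. Adding $Y_t$ to the state at time $t$ shows that $\sigma$ is obtained by projecting $s_p+Y_p$ successively onto $[Y_t-l_t,Y_t+u_t]$ for $t=p+1,\dots,q$. This expression is nondecreasing in every $Y_t$. Define $\hat\sigma_j$ by inserting the middle term of \eqref{eq:sand} for $Y_t$. Inserting the outer terms gives $\sigma_j^-$ and $\sigma_j^+$, which proves the first claim. Time reversal, with sums over $(q,t]$, gives $\hat\tau_j$. In total, we use $4(i^*+1)$ bisections with $O(\ln D)$ tests each.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg}}
\begin{proof}
\emph{Property 1.} In each call, $s_p$ and $s_r$ are joined by a trajectory that is feasible for $(\theta a,\theta b)$. This holds at the root because of the zero trajectory. It passes to both subcalls because $s_q\in Z$ and $\theta'\ge\theta$. The recursion has depth at most $H$, so $\theta\le1$ in all calls. The calls with $r-p=1$ now give the power limits, and $s_q\in Z$ gives the energy limits.

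\emph{Property 2.} Consider a call with $r-p>1$, and let $j$ be the index from Line 4. By monotonicity of the extreme actions, $\sigma_i^\pm$ are nondecreasing and $\tau_i^\pm$ are nonincreasing in $i$. Lines 4 and 5 give $\hat z\le\hat\tau_j$ and $\hat z\le\hat\sigma_{j+1}$. With Lemma~\ref{lem:est}, we obtain for $0\le i\le j$
\[
\sigma_i^-\le\min\{\hat\sigma_j,\hat\sigma_{j+1}\}\le\hat z\le\hat\tau_j\le\tau_i^+ ,
\]
and for $j<i\le D$
\[
\tau_i^-\le\min\{\hat\tau_j,\hat\tau_{j+1}\}\le\hat z\le\hat\sigma_{j+1}\le\sigma_i^+ .
\]

Fix $i$. Let $\Phi$ be the function of Lemma~\ref{lem:mid} for $T_i$, with the limits $(\theta'a,\theta b)$ in the first case and $(\theta a,\theta'b)$ in the second. Its domain contains $Z$, and $\hat z\in{\rm Conv}\{\sigma,\tau\}$. So $\Phi$ is the restriction of a concave function on $\R$ that is maximal at $\hat z$. The projection $s_q$ therefore maximizes $\Phi$ over $Z$.

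Let $F^\theta_{p,r}$ be the maximum of $\xi(T_i\cap(p,r])$ between the fixed states $s_p,s_r$ under the limits $(\theta a,\theta b)$. The limits defining $\Phi$ lie between these and $(\theta'a,\theta'b)$. Hence
\[
F^\theta_{p,r}\le\max_Z\Phi=\Phi(s_q)\le F^{\theta'}_{p,q}+F^{\theta'}_{q,r}.
\]
The values at the leaves of the recursion add up to $\xi(T_i)$. At the root, the scaled set $(1+\eta)^{-2H}\N$ is feasible. The value there is thus at least $(1+\eta)^{-2H}f(T_i)\ge(1-\eps)f(T_i)$.

\emph{Property 3.} The input of a call depends only on its ancestors, of which there are at most $H$. Each call invokes Lemma~\ref{lem:est} $O(\ln D)$ times and uses $\pi$ in no other way.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poly}}
\begin{proof}
Let $G$ equal $0.1$ on $[0,1]$, equal $0.9$ on $[1+\eta,R]$, and be affine in between. Substitute $X=R(1-\cos\phi)/2$. For $X\le2$, we have $|dX/d\phi|=\sqrt{X(R-X)}\le\sqrt{2R}$. So $G$ becomes an even periodic function of $\phi$ with Lipschitz constant $O(\sqrt R/\eta)$.

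By Jackson's theorem \cite{cheney}, a $2\pi$-periodic function with Lipschitz constant $M$ is within $O(M/\nu)$ of a trigonometric polynomial of degree $\nu$. The latter can be taken even if the function is even. We obtain a polynomial in $X$ of degree $O(\sqrt R/\eta)$ that is within $0.1$ of $G$. It maps $[0,R]$ into $[0,1]$, is at most $0.2$ on $[0,1]$, and is at least $0.8$ on $[1+\eta,R]$.

Let $P_R$ be the probability that the majority of $O(\ln(1/\delta_0))$ independent coins with this bias shows ``yes''. Hoeffding's inequality gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:avg}}
\begin{proof}
By Proposition~\ref{prop:alg} and Lemma~\ref{lem:scale}, $x\in\B$ for all answers. Convexity gives $y(\pi)\in\B$.

The expectation of a state $s_t$ in one run is a sum over the answer sequences of its at most $\ell$ adaptive tests. An answer sequence determines the tests and the value of $s_t$, independently of $\pi$. Its probability is a product of at most $\ell$ factors, each a coin or one minus a coin. So the expectation lies in $\G^\ell$. The coordinates of $y$ are affine combinations of such expectations and constants, up to scaling, and thus lie in $\G^\ell$ as well.

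With probability at least $1-n_0\delta_0=1-\delta'$, all answers are correct. The combined output then satisfies
\[
\xi(T_j)\ge(1-\eps/4)(1-3\eps/4)f(T_j)\ge(1-\eps)f(T_j)
\]
for all $j$. Applying \eqref{eq:abel} to $x$ and to a cost minimizer gives
\[
c^\top(x^0-x)\ge(1-\eps)\sum_j\Delta_jf(T_j)\ge(1-\eps)(c^\top x^0-z^*).
\]
In the remaining event, $c^\top x-z^*\le\omega(c)$. Taking expectations proves \eqref{eq:dev}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cont}}
\begin{proof}
Call a pair of sets $(T,Y)$ \emph{bad} if $\Pr[w(T)\le1,\ w(Y)>R]>\delta_1$. Draw $w$, and then a set $E$ that contains each $t$ independently with probability $w_t/2$.

Suppose that $w(T)\le1$ and $w(Y)>R$. Then $E$ meets $T$ with probability at most $1/2$. The variable $|E\cap Y|$ has mean above $R/2$ and variance at most its mean. By Chebyshev's inequality, it is below $R/4$ with probability at most $8/R\le1/4$. For a bad pair, the event
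\begin{equation}\label{eq:good}
E\cap T=\emptyset,\qquad|E\cap Y|\ge R/4
\end{equation}
thus has probability at least $\delta_1/4$.

Draw $\lceil8D/\delta_1\rceil$ independent sets $E$. As $4^De^{-2D}<1$, some such list contains a set satisfying \eqref{eq:good} for every bad pair. Fix this list. Given $T$, start with $Y=[D]$. While $(T,Y)$ is bad, remove from $Y$ a listed set that satisfies \eqref{eq:good}. This preserves $T\subseteq Y$ and stops after at most $4D/R$ steps. Let $\widehat T$ be the final set. It is determined by the removed sets, which proves the bound on the number of values.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank}}
\begin{proof}
Let
\[
F(p)=\frac1{|U|}\sum_{\bu\in U}\sum_{\bv\in\Omega}K_p(\bu,\bv)W(\bu,\bv).
\]
Then $0\le F\le1$ on $[0,1]$, and $F(0)=0$ because $0\le W\le\chi$. Let $G(p)$ be the same expression with $K_p$ replaced by $\sum_{j\le\nu}\varrho^jE_j$. It is a polynomial in $p$ of degree at most $\nu$.

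The trace norm of $W$ is at most $\sqrt r$ times its Frobenius norm, hence at most $\sqrt{r|U||\Omega|}$. By the duality of the trace norm and the spectral norm, $|F-G|\le\epsilon_0$ on $[0,p_0]$. In particular, $|G-1/2|\le3/4$ there.

Markov's inequality \cite{cheney} states that a polynomial of degree $\nu$ bounded by $M$ on an interval of length $p_0$ has derivative at most $2M\nu^2/p_0$ there. Thus $|G'|\le3\nu^2/(2p_0)$, and
\[
F(1/\kappa)\le G(1/\kappa)-G(0)+2\epsilon_0\le\frac{3\nu^2}{2\kappa p_0}+2\epsilon_0 .\qedhere
\]
\end{proof}

\end{document}
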